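# A short proof that σ-Ridge is optimal: cross-validation identifies the variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression with $K$ groups of features has $K$ penalties to tune. The σ-Ridge method of Ignatiadis and Lolas ties these penalties to one noise level, which it selects by leave-one-out cross-validation. Their main theorem says that, in a random effects model with $p\asymp n$, the method almost surely attains the risk of the best penalties. We give a short proof under the same assumptions. The longest step of the original proof compares the cross-validation error with the prediction risk, and we show that this step can be avoided. The expected cross-validation error grows quadratically away from the Bayes penalties, and the inequality that gives this growth also inverts the moment equations. The proof further shows that the selected noise level is consistent, and it extends to deterministic designs and to covariate shift. We also derive the limiting risk formula of the same paper without free probability or Gaussian features.

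## 1 Introduction

When the features of a regression come from several sources, each source may call for a different amount of shrinkage. Given data $(x_i,Y_i)\in\mathbb R^p\times\mathbb R$ and a partition of the features into groups $\mathcal G_1,\dots,\mathcal G_K$ of sizes $p_1,\dots,p_K$, group-regularized ridge regression minimizes

$$
\frac1{2n}\sum_{i=1}^n (Y_i-x_i^\top w)^2+\sum_{g=1}^K\frac{\lambda_g}{2}\|w_{\mathcal G_g}\|^2. \tag{1}
$$

Suppose that the coefficients in group $g$ are random with variance $\alpha_g^2/p_g$, and that the noise has variance $\sigma^2$. The best penalties are then the Bayes penalties $\lambda_g^*=p_g\sigma^2/(n\alpha_g^2)$. Ignatiadis and Lolas [2020] estimate $\lambda^*$ by the method of moments for each candidate value $s$ of $\sigma$, and choose $s$ by cross-validation. Their Theorem 2 states that this procedure, σ-Ridge, is asymptotically optimal.

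How much must one know about cross-validation to prove this? The original proof shows that the cross-validation curve approximates the whole risk curve. We only locate its minimum. The resulting proof has four features.

1. **No asymptotic formula for cross-validation.** The original proof approximates the leverages, the signal and noise parts of the residual sum of squares, and traces of squared leave-one-out resolvents. An exact orthogonality identity and a matrix inequality replace all of these.
2. **One lower bound on the design.** A single inequality, Lemma 2, shows that both the moment equations and the cross-validation error identify $\lambda^*$.
3. **No separate treatment of infinite penalties.** We work with $d_g=1/\lambda_g$ on a compact cube. Infinite penalties occur among the competitors and along the σ-Ridge path, and they become ordinary boundary points.
4. **A stronger conclusion.** The selected penalties and the selected noise level are consistent. The test features need not have the law of the training features.

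### 1.1 How does the proof work?

Let $T_d$ be the matrix that maps the responses to the leave-one-out residuals, and let $d^*=1/\lambda^*$. The $i$-th residual at $d^*$ is uncorrelated with the other responses. Changing $d$ changes this residual by a linear combination of the other responses. The expected cross-validation error therefore exceeds its value at $d^*$ by at least $\sigma^2\|T_d-T_{d^*}\|_F^2/n$.

The matrix $T_d$ depends on $d$ in a complicated way, but its inverse does not. The $i$-th column of $T_d^{-1}$ is a multiple of $e_i+\sum_g d_gW_ge_i$, where $W_g$ is the normalized Gram matrix of group $g$. The vectors $e_i,W_1e_i,\dots,W_Ke_i$ are linearly independent, uniformly in $n$, so each column determines $d$. Hence any $d$ that cross-validates almost as well as $d^*$ is close to $d^*$. The σ-Ridge path passes close to $d^*$ at $s=\sigma$, so the point selected on the path is close to $d^*$ too.

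### 1.2 Related work

The method and the statements of both theorems are due to Ignatiadis and Lolas [2020], who build on van de Wiel et al. [2016]. We keep their theorem numbers. Theirs is the only earlier proof of the optimality theorem that we know. We retain three of its ideas and prove what we need of each: concentration of quadratic forms combined with equicontinuity, optimality of the Bayes penalties, and comparison of the moment matrix with its analogue for the sample covariance.

For a single penalty, Hastie et al. [2022], Patil et al. [2021] and Shinkyu [2026] obtain optimal tuning from uniform consistency of cross-validation as a risk estimate. The original proof extends this route to $K$ penalties.

Our route is closest to work in spatial statistics. Bachoc [2014, Proposition 3.4] proves that cross-validation consistently estimates the correlation parameters of a stationary Gaussian process on a perturbed grid; see also Bachoc et al. [2020]. The idea of bounding the excess cross-validation error below by a Frobenius distance, and then removing the matrix inverses, comes from that work. Lemma 4 adapts it. What we add is its use for σ-Ridge, the column inequality of Lemma 2, and the observation that this inequality also controls the moment equations.

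The underlying orthogonality is that of best linear prediction [Robinson, 1991], which Tipton [2026] also applies to leave-one-out ridge fits. Golub et al. [1979] showed that the Bayes penalty minimizes the expected generalized cross-validation error.

For $K=1$ the limiting risk is given by Dobriban and Wager [2018]. Our derivation for general $K$ uses the standard rank-one resolvent argument [Silverstein and Bai, 1995; Yaskov, 2016], together with convexity to differentiate the limit.

### 1.3 Outline

Section 2 describes the method in terms of inverse penalties. Section 3 gives the model, a concentration lemma and the limiting risk. Section 4 proves the optimality theorem from this lemma and three others. Their proofs are in Appendices A and C. Appendix B proves the risk formula, which the optimality theorem does not use.

## 2 The method: σ-Ridge in inverse penalties

### 2.1 The ridge estimator

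Let $X$ be the $n\times p$ matrix with rows $x_i^\top$, and put $S=X^\top X/n$ and $S_i=S-x_ix_i^\top/n$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $a\in\mathbb R^K$, let $D_a$ be the $p\times p$ diagonal matrix with entry $a_g$ on $\mathcal G_g$, and set

$$
W_a=XD_aX^\top/n,\qquad G_a=I+W_a.
$$

We index (1) by $d=(1/\lambda_g)_g\in[0,\infty)^K$, where $d_g=0$ forces $w_{\mathcal G_g}=0$. The minimizer satisfies $\widehat w_d=D_dX^\top(Y-X\widehat w_d)/n$. Hence

$$
Y-X\widehat w_d=G_d^{-1}Y,\qquad \widehat w_d=D_dX^\top G_d^{-1}Y/n. \tag{2}
$$

### 2.2 The path of penalties

Let $\widetilde w$ be the ridge estimate with all penalties equal to $\lambda_{\rm init}>0$. If $Y=Xw+\varepsilon$, then

$$
\widetilde w=Mw+N\varepsilon/\sqrt n,\qquad M=(S+\lambda_{\rm init}I)^{-1}S,\qquad N=(S+\lambda_{\rm init}I)^{-1}X^\top/\sqrt n. \tag{3}
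$$

Define a $K\times K$ matrix and two vectors by

$$
A_{gh}=\|M_{\mathcal G_g,\mathcal G_h}\|_F^2/n,\qquad v_g=\|N_{\mathcal G_g,\cdot}\|_F^2/n,\qquad \widehat u_g=\|\widetilde w_{\mathcal G_g}\|^2.
$$

The σ-Ridge path is

$$
\widehat d(s)=\operatorname*{argmin}_{d\in[0,\infty)^K}\|Ad-\widehat u/s^2+v\|^2,\qquad s>0. \tag{4}
$$

### 2.3 Choosing the noise level

Let $r_i$ be the error in predicting $Y_i$ when the $i$-th term is dropped from (1), and let $\operatorname{CV}(d)=\sum_ir_i^2/n$. The method selects a minimizer $\widehat s$ of $\operatorname{CV}(\widehat d(s))$. This is the accelerated criterion of Ignatiadis and Lolas, in which the path is computed once from the full sample.

If $Y_i$ is replaced by $Y_i-r_i$, the leave-one-out fit minimizes the full objective and has zero $i$-th residual. By (2), $e_i^\top G_d^{-1}(Y-r_ie_i)=0$. This gives the classical formula [Dubrule, 1983]

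$$
\operatorname{CV}(d)=\|T_dY\|^2/n,\qquad T_d=\operatorname{diag}(G_d^{-1})^{-1}G_d^{-1}, \tag{5}
$$

where $\operatorname{diag}$ keeps the diagonal of a matrix.

One could instead normalize the leave-one-out fits by $n-1$, which replaces $\operatorname{CV}(d)$ by $\operatorname{CV}(nd/(n-1))$. By Lemma 1 this is a uniform $o(1)$ change on bounded sets, and it does not affect the proof.

## 3 Asymptotics under the random effects model

Fix $\sigma,\alpha_1,\dots,\alpha_K>0$. The variables $w_j$, $x_i$ and $\varepsilon_i$ are independent and centered, and

$$
Y_i=x_i^\top w+\varepsilon_i,\qquad \operatorname{Var}(\varepsilon_i)=\sigma^2,\qquad \operatorname{Var}(w_j)=\alpha_g^2/p_g\quad(j\in\mathcal G_g). \tag{6}
$$

We make the assumptions of Ignatiadis and Lolas. For some $\eta>0$:

- **(HD1)** $K$ is fixed and $p_g/n\to\gamma_g\in(0,\infty)$. Put $\gamma=\sum_g\gamma_g$.
- **(HD2)** The spectrum of $\Sigma=\operatorname{Cov}(x_i)$ lies in a fixed interval $[h_1,h_2]\subset(0,\infty)$.
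- **(HD3)** $x_i=\Sigma^{1/2}z_i$, where the entries of the $z_i$ are i.i.d. and standardized, with moments of order $8+\eta$ bounded in $n$.
- **(HD4)** The variables $\sqrt p\,w_j$ and $\varepsilon_i$ have uniformly bounded moments of order $4+\eta$.

All statements with $O(1)$ and $o(1)$ hold almost surely as $n\to\infty$. The letter $c$ denotes a positive number that may depend on the sample path, but not on $n$. No relation between the samples for different $n$ is assumed.

The prediction risk at a fresh observation, given $(X,Y,w)$, is

$$
R(d)=\sigma^2+\|\Sigma^{1/2}(\widehat w_d-w)\|^2.
$$

Put $U_g(d)=\|(\widehat w_d)_{\mathcal G_g}\|^2$. For $F\in\{R,\operatorname{CV},U_1,\dots,U_K\}$, define $\overline F(d)=\mathbb E[F(d)\mid X]$ at nonrandom $d$. A random argument is substituted only after taking this expectation.

Let $d_g^*=n\alpha_g^2/(\sigma^2p_g)$, so that $d^*$ converges to a point of $(0,\infty)^K$. By (6),

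$$
\mathbb E[YY^\top\mid X]=\sigma^2G_{d^*},\qquad \mathbb E[wY^\top\mid X]=\sigma^2D_{d^*}X^\top/n. \tag{7}
$$

Together with (2), this gives $\mathbb E[(\widehat w_{d^*}-w)Y^\top\mid X]=0$. Since $\widehat w_d-\widehat w_{d^*}$ is linear in $Y$, Pythagoras' theorem yields

$$
\overline R(d)\ge\overline R(d^*)\qquad\text{for all }d\in[0,\infty)^K. \tag{8}
$$

**Lemma 1.** *Assume (HD1–4), and let $F\in\{R,\operatorname{CV},U_1,\dots,U_K\}$. Almost surely, on every cube $[0,b]^K$, the functions $F$ and $\overline F$ have $O(1)$ suprema and $O(1)$ Lipschitz constants, and $\sup|F-\overline F|\to0$.*

Each of these functions is a quadratic form in $(w,\varepsilon)$, up to a constant, so one argument covers them all (Appendix A).

### 3.1 The limiting risk for block-diagonal covariance

Only this subsection and Appendix B use the next two assumptions.

- **(A1)** The spectral distribution of the block $\Sigma_{\mathcal G_g,\mathcal G_g}$ converges to $H_g$ for each $g$.
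- **(A2)** There is a matrix $\widetilde\Sigma$, block-diagonal along the groups and with spectrum in $[h_1,h_2]$, such that $\Sigma^{1/2}-\widetilde\Sigma^{1/2}$ has bounded rank.

**Theorem 1 (Limiting risk).** *Assume (HD1–4) and (A1–2), and fix $\lambda\in(0,\infty)^K$. Almost surely,*

$$
R(1/\lambda)\to\sigma^2(1+\gamma f)+\sum_{g=1}^K\frac{\gamma}{\gamma_g}\left(\sigma^2\gamma_g\lambda_g-\alpha_g^2\lambda_g^2\right)\frac{\partial f}{\partial\lambda_g},
$$

*where $f=f(\lambda)$ is the unique nonnegative solution of*

$$
f=\sum_{g=1}^K\frac{\gamma_g}{\gamma}\int\left(\frac{\lambda_g}{t}+\frac1{1+\gamma f}\right)^{-1}dH_g(t). \tag{9}
$$

Ignatiadis and Lolas prove this for Gaussian features and $\sigma=1$, and remark that neither restriction is essential.

## 4 Optimality of σ-Ridge

**Theorem 2 (Optimality).** *Assume (HD1–4). Let $V_1,V_3\subset(0,\infty)$ be compact with $\sigma\in V_1$, and let $V_2\subset(0,\infty]^K$ have coordinates bounded away from zero. Let $\lambda_{\rm init}\in V_3$ depend on the data in any way, and let $\widehat s$ minimize $\operatorname{CV}(\widehat d(s))$ over $V_1$. Then, almost surely,*

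$$
\limsup_{n\to\infty}\Big(R(\widehat d(\widehat s))-\inf_{\lambda\in V_2}R(1/\lambda)\Big)\le0.
$$

*Moreover, $\widehat d(\widehat s)-d^*\to0$ almost surely.*

The displayed inequality is the theorem of Ignatiadis and Lolas. The last assertion is an addition, and we prove it first.

### 4.1 The selected noise level and other designs

**Corollary 1.** *Under the assumptions of Theorem 2, $\widehat s\to\sigma$ almost surely.*

**Corollary 2.** *Keep (HD1) and (HD4). Theorem 2 and Corollary 1 hold for any designs $X$, deterministic or independent of $(w,\varepsilon)$, that satisfy $\|S\|=O(1)$ and the conclusion of Lemma 2 below. The matrix $\Sigma$ in the risk may be any nonrandom positive semidefinite matrix of bounded norm.*

In the setting of Corollary 2, the cross-validation error need not be close to the risk at all. Both corollaries are proved in Appendix C.4.

### 4.2 Proof of Theorem 2

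The first lemma is the linear independence described in Section 1.1.

**Lemma 2.** *Assume (HD1–3). Almost surely there is $c>0$ such that, for all large $n$,*

$$
\|(a_0I+W_a)e_i\|\ge c\,(|a_0|+\|a\|)\qquad\text{for all }i\le n,\ a_0\in\mathbb R,\ a\in\mathbb R^K. \tag{10}
$$

The next two lemmas follow from (10) and $\|S\|=O(1)$ by linear algebra.

**Lemma 3.** *Under the assumptions of Theorem 2, almost surely there is $c>0$ such that $A\succeq cI$ for all large $n$ and all $\lambda_{\rm init}\in V_3$.*

**Lemma 4.** *Under the assumptions of Theorem 2, almost surely, for every $b$ there is $c>0$ such that, for all large $n$,*

$$
\overline{\operatorname{CV}}(d)-\overline{\operatorname{CV}}(d^*)\ge c\,\|d-d^*\|^2\qquad\text{for all }d\in[0,b]^K.
$$

*Proof of Theorem 2.* Fix a sample path on which Lemmas 1, 3 and 4 hold.

*The path is bounded and passes near $d^*$.* Let $d_{\rm init}$ have all coordinates equal to $1/\lambda_{\rm init}$, so that $\widehat u_g=U_g(d_{\rm init})$. Put $u_g=\overline U_g(d_{\rm init})$. By (3), $u=\sigma^2(Ad^*+v)$. Lemma 1 gives $u=O(1)$ and $\widehat u=u+o(1)$. It applies to a random $d_{\rm init}$ because it is uniform.

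By (4), $A\widehat d(s)$ is the projection of $\widehat u/s^2-v$ onto the closed convex cone $A[0,\infty)^K$. This cone contains $Ad^*=u/\sigma^2-v$. Projection does not increase distances, so Lemma 3 gives

$$
c\,\|\widehat d(s)-d^*\|\le\|A\widehat d(s)-Ad^*\|\le\|\widehat u/s^2-u/\sigma^2\|.
$$

Thus $\widehat d(\sigma)=d^*+o(1)$ and $\sup_{s\in V_1}\|\widehat d(s)\|=O(1)$. Choose a cube $[0,b]^K$ that contains $d^*$, $\widehat d(V_1)$ and $\{1/\lambda:\lambda\in V_2\}$ for all large $n$.

*The selected point is near $d^*$.* Write $\widehat d=\widehat d(\widehat s)$. By Lemma 4, Lemma 1 and the definition of $\widehat s$,

$$
c\,\|\widehat d-d^*\|^2\le\operatorname{CV}(\widehat d)-\operatorname{CV}(d^*)+o(1)\le\operatorname{CV}(\widehat d(\sigma))-\operatorname{CV}(d^*)+o(1)=o(1).
$$

The last step uses the Lipschitz bound for $\operatorname{CV}$.

*Its risk is optimal.* By Lemma 1 and (8),

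$$
R(\widehat d)=\overline R(d^*)+o(1)=\min_{[0,b]^K}\overline R+o(1)=\min_{[0,b]^K}R+o(1)\le\inf_{\lambda\in V_2}R(1/\lambda)+o(1).\qquad\square
$$

## 5 Discussion

The proof uses two properties of the σ-Ridge path: it stays bounded, and it comes within $o(1)$ of $d^*$. Cross-validation over any data-dependent set with these properties is therefore optimal. The proof of Theorem 2 also allows groups without signal. If $\alpha_g=0$, then $d^*$ lies on a face of the cube, and one fills the unused coordinates of the vector $\xi$ in Appendix A with independent random signs.

The argument relies on the random effects model through the covariances (7). It does not show that cross-validation estimates the value of the risk, which Ignatiadis and Lolas prove as a separate lemma. For deterministic coefficients there need be no Bayes penalty to identify, and a comparison with the risk, as in Patil et al. [2021], remains the natural approach.

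## Appendix A. Proofs for Section 3: concentration

### A.1 Standard facts

Let $\xi\in\mathbb R^{p+n}$ be the vector $(w,\varepsilon)$ with each coordinate divided by its standard deviation. We use four standard facts.

- **(F1)** If $B$ is independent of $\xi$ and $\|B\|=O(1)$, then $(\xi^\top B\xi-\operatorname{Tr}B)/n=o(1)$.
- **(F2)** If each $B_i$ is independent of $x_i$ and $\max_i\|B_i\|=O(1)$, then $\max_i|x_i^\top B_ix_i-\operatorname{Tr}(\Sigma B_i)|/n=o(1)$.
- **(F3)** $\|S\|=O(1)$.
- **(F4)** If random functions on a cube have $O(1)$ Lipschitz constants and are $o(1)$ at each fixed point, then they are $o(1)$ uniformly.

Fact (F4) follows by taking finite nets. We recall why the others hold for triangular arrays.

*Facts (F1) and (F2).* For $q\ge2$, martingale differences satisfy $\|\sum_j\Delta_j\|_{L^q}^2\le C_q\sum_j\|\Delta_j\|_{L^q}^2$ [Burkholder, 1973]. Apply this to the outer and inner sums in

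$$
\xi^\top B\xi-\operatorname{Tr}B=\sum_j\Big(B_{jj}(\xi_j^2-1)+\xi_j\sum_{k<j}(B_{jk}+B_{kj})\xi_k\Big).
$$

For nonrandom $B$ and bounded moments of order $2q$, the $L^q$ norm is at most $C\|B\|_F\le C'\sqrt n\,\|B\|$; compare Bai and Silverstein [2010, Lemma B.26]. For bounded $\|B\|$, a deviation of size $\delta n$ thus has probability $O(n^{-q/2})$.

Borel–Cantelli gives (F1) with $q=2+\eta/2$. It gives (F2) with $z_i$ in place of $\xi$, $q=4+\eta/2$ and a union bound over $i$. For random $B$, condition on $B$ and apply the bound to $B\mathbf 1\{\|B\|\le k\}$ for each integer $k$.

*Fact (F3).* For a single infinite array this is due to Yin et al. [1988]. In general, we use two published bounds.

- A matrix $Z$ with independent centered entries satisfies [Latała, 2005]
$$
\mathbb E\|Z\|\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EZ_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EZ_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EZ_{ij}^4\big)^{1/4}\Big).
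$$
- A convex 1-Lipschitz function of independent variables in $[-L,L]$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8L^2)}$ [Boucheron et al., 2013, Theorem 6.10].

Set to zero the entries $z_{ij}$ larger than $L=n^{3/8}$ in absolute value. By (HD3), some entry changes with probability $O(n^{-1-3\eta/8})$, and the matrix of new means has norm $o(1)$. The first bound shows that the truncated matrix has expected norm $O(\sqrt n)$. The second bound with $t=\sqrt n$, Borel–Cantelli and (HD2) then give (F3).

### A.2 Proof of Lemma 1

It suffices to treat each integer $b$. Call a matrix-valued function of $d\in[0,b]^K$ *regular* if it is determined by $X$ and its supremum and Lipschitz constant, in operator norm, are $O(1)$. Sums, products and diagonal parts of regular functions are regular. So is an inverse whose norm is uniformly $O(1)$, because $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$.

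By (F3), $X/\sqrt n$ and $G_d$ are regular. Also

$$
I\preceq G_d\preceq\kappa I,\qquad \kappa^{-1}\le(G_d^{-1})_{ii}\le1,\qquad\text{where }\kappa=1+b\|S\|=O(1). \tag{11}
$$

Hence $G_d^{-1}$ and $T_d$ are regular. The vectors $\sqrt n\,w$ and $Y$ are images of $\xi$ under matrices of norm $O(1)$. By (2) and (5), each of $R-\sigma^2$, $\operatorname{CV}$ and $U_g$ therefore equals $\|B_d\xi\|^2/n$ for a regular $B_d$. Its conditional mean is $\operatorname{Tr}(B_d^\top B_d)/n$.

Since $\|\xi\|^2/n=O(1)$ by (F1), both functions have $O(1)$ suprema and Lipschitz constants. Their difference tends to zero at each $d$ by (F1), and uniformly by (F4). $\square$

## Appendix B. Proofs for Section 3: the risk formula

*Proof of Theorem 1.* Put $\Lambda=D_\lambda$, $Q=(S+\Lambda)^{-1}$ and $m_n(\lambda)=\operatorname{Tr}(\Sigma Q)/n$.

*Step 1: reduction to $m_n$.* Given $X$, the error $\widehat w_{1/\lambda}-w=Q(X^\top\varepsilon/n-\Lambda w)$ is centered with covariance $\sigma^2Q(S+\Lambda^2D_{d^*})Q/n$. We have $QSQ=Q-Q\Lambda Q$ and $\partial_gm_n=-\operatorname{Tr}(\Sigma QD_{e_g}Q)/n$. Therefore

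$$
\overline R(1/\lambda)=\sigma^2\Big(1+m_n+\sum_g(\lambda_g-d_g^*\lambda_g^2)\,\partial_gm_n\Big). \tag{12}
$$

The function $m_n$ is convex, since its second derivative in direction $a$ is $2\operatorname{Tr}(\Sigma QD_aQD_aQ)/n\ge0$. So $\partial_gm_n$ lies between its left and right difference quotients, which we take with rational step sizes. If $m_n\to\gamma f$ almost surely at each point and $f$ is differentiable, it follows that $\partial_gm_n\to\gamma\,\partial_gf$ almost surely. The theorem then follows from (12) and Lemma 1.

*Step 2: the limiting equation.* With $\tau=1/(1+\gamma f)$, equation (9) reads $\Psi(\tau)=1$, where

$$
\Psi(\tau)=\tau+\sum_g\gamma_g\int\frac{\tau t}{\tau t+\lambda_g}\,dH_g(t).
$$

Here $\Psi(0)=0$ and $\Psi'\ge1$. There is thus a unique root in $(0,1]$, and it is differentiable in $\lambda$ by the implicit function theorem. It remains to show that $\tau_n=1/(1+m_n)$ satisfies $\Psi(\tau_n)\to1$.

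*Step 3: convergence.* Let $Q_i=(S_i+\Lambda)^{-1}$, which is independent of $x_i$. Then $Qx_i=Q_ix_i/(1+x_i^\top Q_ix_i/n)$, and $Q_i-Q$ has rank at most one and bounded norm. For nonrandom $B$ of bounded norm, (F2) therefore gives, uniformly in $i$,

$$
x_i^\top BQx_i/n=\tau_n\operatorname{Tr}(BQ\Sigma)/n+o(1).
$$

Average over $i$ and add $\operatorname{Tr}(BQ\Lambda)/n$ to both sides. Since $Q(S+\Lambda)=I$,

$$
\operatorname{Tr}(B)/n=\operatorname{Tr}\big((\tau_n\Sigma+\Lambda)BQ\big)/n+o(1).
$$

By (F4), this holds uniformly over the matrices $B_\tau=(\tau\Sigma+\Lambda)^{-1}\Sigma$ with $\tau\in[0,1]$. Taking $\tau=\tau_n$ gives $\operatorname{Tr}(B_{\tau_n})/n=m_n+o(1)$.

By (A2), $\Sigma-\widetilde\Sigma$ has bounded rank. Replacing $\Sigma$ by $\widetilde\Sigma$ thus changes $\operatorname{Tr}B_\tau$ by $O(1)$. By interlacing, the $g$-th block of $\widetilde\Sigma$ has limiting spectral distribution $H_g$. Hence $\tau+\tau\operatorname{Tr}(B_\tau)/n\to\Psi(\tau)$, uniformly on $[0,1]$ by (F4). We conclude that $\Psi(\tau_n)=\tau_n(1+m_n)+o(1)=1+o(1)$. $\square$

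## Appendix C. Proofs for Section 4

The product of two positive semidefinite matrices has nonnegative trace. So for symmetric $D$ and $P\succeq P'\succeq0$,

$$
\operatorname{Tr}(DPDP)\ge\operatorname{Tr}(DPDP')\ge\operatorname{Tr}(DP'DP'). \tag{13}
$$

### C.1 Lemma 2

Let $q_i(a)=\sum_{j\ne i}(W_a)_{ji}^2$. For fixed $a$, (F3) and two applications of (F2) give, uniformly in $i$,

$$
q_i(a)=\frac{x_i^\top D_aS_iD_ax_i}{n}=\frac1n\sum_{j\ne i}\frac{x_j^\top D_a\Sigma D_ax_j}{n}+o(1)=\frac{\operatorname{Tr}(D_a\Sigma D_a\Sigma)}{n}+o(1).
$$

A quadratic form on $\mathbb R^K$ is determined by its values at the finitely many points $e_g+e_h$. The error is therefore $o(1)\|a\|^2$, uniformly in $a$ and $i$. By (13), the main term is at least $h_1^2\sum_ga_g^2p_g/n$. Thus $q_i(a)\ge c_0^2\|a\|^2$ for some $c_0>0$, all large $n$, and all $i$ and $a$.

Let $y=\|(a_0I+W_a)e_i\|$. The term $a_0I$ affects only the $i$-th coordinate, so $y\ge q_i(a)^{1/2}\ge c_0\|a\|$. Also $|a_0|\le y+\|S\|\,\|a\|\le(1+\|S\|/c_0)\,y$. These two bounds and (F3) give (10). $\square$

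### C.2 Lemma 3

We have $M\succeq\rho S$ with $\rho=1/(\|S\|+\max V_3)$, and $\rho$ is bounded away from zero by (F3). By (13), and by (10) with $a_0=0$,

$$
a^\top Aa=\frac{\operatorname{Tr}(D_aMD_aM)}{n}\ge\rho^2\,\frac{\operatorname{Tr}(D_aSD_aS)}{n}=\frac{\rho^2}{n}\sum_{i=1}^n\|W_ae_i\|^2\ge\rho^2c^2\|a\|^2.\qquad\square
$$

### C.3 Lemma 4

Enlarge $b$ so that the cube contains $d^*$. By (5) and (7),

$$
\overline{\operatorname{CV}}(d)=\sigma^2\operatorname{Tr}(T_dG_{d^*}T_d^\top)/n.
$$

Every $T_d$ has unit diagonal, so $E=T_d-T_{d^*}$ has zero diagonal. The matrix $G_{d^*}T_{d^*}^\top$ is diagonal. The cross term $\operatorname{Tr}(EG_{d^*}T_{d^*}^\top)$ therefore vanishes, and

$$
\overline{\operatorname{CV}}(d)-\overline{\operatorname{CV}}(d^*)=\frac{\sigma^2}{n}\operatorname{Tr}(EG_{d^*}E^\top)\ge\frac{\sigma^2}{n}\|E\|_F^2\ge\frac{\sigma^2}{n\kappa^4}\|T_d^{-1}-T_{d^*}^{-1}\|_F^2. \tag{14}
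$$

The last step holds because $T_d^{-1}-T_{d^*}^{-1}=-T_d^{-1}ET_{d^*}^{-1}$, and $T_d^{-1}=G_d\operatorname{diag}(G_d^{-1})$ has norm at most $\kappa$ by (11).

Fix $i$, and put $t=(G_d^{-1})_{ii}$ and $t^*=(G_{d^*}^{-1})_{ii}$. The $i$-th column of $T_d^{-1}-T_{d^*}^{-1}$ is

$$
(tG_d-t^*G_{d^*})e_i=(a_0I+W_a)e_i,\qquad a_0=t-t^*,\quad a=td-t^*d^*.
$$

Since $t(d-d^*)=a-a_0d^*$ and $t\ge1/\kappa$,

$$
\|d-d^*\|\le\kappa\,(1+\|d^*\|)\,(|a_0|+\|a\|).
$$

By (10), each of the $n$ columns has norm at least $c\,\|d-d^*\|/(\kappa(1+\|d^*\|))$. Substituting in (14) proves the lemma, as $\kappa$ and $\|d^*\|$ are $O(1)$. $\square$

### C.4 Corollaries 1 and 2

*Proof of Corollary 1.* By Theorem 2, $\widehat d=\widehat d(\widehat s)$ has positive coordinates for large $n$. It is then an unconstrained minimizer in (4). Since $A$ is invertible, $\widehat u/\widehat s^{\,2}=A\widehat d+v$. The entries of $A$ lie in $[0,p/n]$, because $\|M\|\le1$. With $u$ as in Section 4.2, we obtain

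$$
u/\widehat s^{\,2}=Ad^*+v+o(1)=u/\sigma^2+o(1).
$$

Both $Ad^*$ and $v$ have nonnegative entries, so $\|u\|\ge\sigma^2\|Ad^*\|$. This is bounded away from zero by Lemma 3. Hence $\widehat s\to\sigma$. $\square$

*Proof of Corollary 2.* The proofs of Theorem 2 and Corollary 1 use (HD2) and (HD3) only through (F3), Lemma 2 and the bound $\|\Sigma\|=O(1)$ in Lemma 1. Inequality (8) holds for every positive semidefinite $\Sigma$. $\square$
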